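\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Ph}{P_{\mathrm{h}}}
\newcommand{\Pp}{P_{\mathrm{h}}^{\mathrm{pool}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Capacity Pooling by Distributed LRU in Poisson Networks of Caching Devices, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless caches with overlapping coverage can be run by a simple policy: every cache uses LRU, and a file that a client cannot find within range is stored in the closest cache. Avrachenkov, Bai and Goseling observed in simulations that this policy does almost as well as one LRU cache with the pooled capacity of the caches in range. We analyze the policy without approximations, for Poisson cache locations with on average at least one cache in range, and for independent, spatially uniform requests. For Zipf popularity with exponent below $2$ and a catalog of at least twice the pooled capacity, its miss probability is within a constant factor of that of the best strategy, uniformly in the density and size of the caches. For every popularity distribution, its hit probability is at least a constant fraction of that of the pooled LRU cache. For fixed cache size, Zipf exponent below $1$ and sufficiently dense networks, we determine the order of the hit probability and find that it can exceed that of the pooled cache by an unbounded factor. Finally, we show that the policy can get trapped when the catalog is small, and we prove a competitive bound, with extra memory and a small additive error, for a randomized variant.
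\end{abstract}

\section{Introduction}
\label{sec:intro}

We study a network of wireless caches that do not communicate with each other and know neither their locations nor the popularity of the files. A client can use every cache within distance $r$. If none of them has the requested file, the file is fetched from a server and stored in the cache closest to the client. Each cache evicts its least recently used (LRU) file. The aim of this paper is to determine how much is lost by running a network in this way.

The policy was proposed by Avrachenkov, Bai and Goseling~\cite{ABG} for caches placed by a Poisson process, and we call it distributed LRU. Suppose that each cache stores $C$ files and that a client has on average $x$ caches in range. To measure the penalty for splitting memory over independent devices, they compared the policy with a single LRU cache of capacity $Cx$, which we call the pooled cache, and with an optimized independent placement. Both gaps were small in their simulations. They left open an analysis of the policy, as well as a comparison with placements that are adapted to the individual caches.

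The difficulty is that the caches interact. A cache admits a file only if its neighbors lack it, so its input depends on the state of the whole network. This interaction removes duplicates and is the source of the pooling effect. However, it can also concentrate the misses on a few caches. Our bounds hold for the true interacting system. Throughout we assume $x\ge1$, and until Section~\ref{ssec:random} requests are independent and uniform in space.

We first bound the miss probability for an arbitrary popularity distribution. For a Zipf distribution with exponent $s<2$ on $L\ge2Cx$ files, the bound shows that distributed LRU is within a constant factor of the best strategy. That strategy may know all locations and popularities and may use coding, and the factor does not depend on $C$, $x$ or $L$. For $s=1$, the case simulated in~\cite{ABG}, the factor tends to one as $L/(Cx)\to\infty$.

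We then turn to the hit probability, which is the more informative measure when caches are small compared with the catalog. For every popularity distribution it is at least an absolute constant times that of the pooled cache. The reverse inequality is false, so the penalty for distributing memory can be negative. For Zipf popularity with fixed $0<s<1$, fixed $C$ and $L^{1-s}\le x\le L/2$, we determine the hit probability up to constant factors. If $C\ge5$ and $s>3C/(7C-4)$, it exceeds that of the pooled cache by a power of $L/x$. The gain comes from caches with very small Voronoi cells. They receive few insertions but serve a full disc, and therefore keep popular files for a long time.

Finally, we examine the rule of inserting at the closest cache. For a fixed catalog of more than $C$ files it leads to a miss probability that decays only polynomially in $x$, whereas the optimum decays exponentially. Inserting at a random nearby cache removes this defect. With a constant factor more memory, that variant is constant-competitive on every request sequence chosen independently of the network, up to an error per request that is exponentially small in $x$. We have not optimized any of the constants in this paper, and some are large.

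The paper is organized as follows. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the model. Sections~\ref{sec:miss} and~\ref{sec:hit} treat the miss and hit probabilities. Section~\ref{sec:choice} deals with the insertion rule, and Section~\ref{sec:disc} lists what remains open.

\section{Related work}
\label{sec:related}

Optimal independent placement in a Poisson network was found in~\cite{ABG,BG}. Placement for known cache locations is NP-hard in general networks~\cite{femto}, and distributed optimization methods for it are given in~\cite{AGS,CBK}.

Closest to our work are the studies of LRU with overlapping coverage. Giovanidis and Avranas~\cite{GA} introduced the multi-LRU policies. In the version of multi-LRU-One that they analyze, a cache is updated by exactly the requests from its own Voronoi cell. They treat the caches as independent and replace the cell area by its mean. Leonardi and Neglia~\cite{LN} developed a model of interacting caches, and Neglia et al.~\cite{NLRS} used it to show that a policy with vanishing admission probability approaches the optimum. These analyses rest on the characteristic time approximation~\cite{Fagin,Che}, and the last two also on an exponential approximation of residence times. We use neither. To our knowledge, no guarantee that is uniform in the density has been proved for the policy of~\cite{ABG}.

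For a single cache, Jelenkovi\'c~\cite{Jel} showed that LRU is asymptotically within a constant factor of the best static choice for Zipf exponents above one. Ji, Quan and Tan~\cite{JQT} proved a pooling result for clusters of LRU caches in which a hash function assigns each file to one cache. In our model there is no such assignment.

We borrow three ideas. The function $W$ of Section~\ref{sec:miss} is a version of the working set size~\cite{Denning,Fagin}. That rare admissions make an LRU cache more selective is the principle of $q$-LRU~\cite{MGL}; in Section~\ref{sec:hit} the geometry produces this effect by itself. The division into phases in Section~\ref{ssec:random} follows Sleator and Tarjan~\cite{ST}.

\section{Model and Notation}
\label{sec:model}

To keep the state space finite we replace the plane by a square torus $\T$ of side at least $20r$. No bound depends on the side. We write $B(z,t)$ for the disc with center $z$ and radius $t$, and $|A|$ for the area of $A$ divided by $\pi r^2$. The caches form a Poisson process $\Phi$ of density $\lambda$, and we always assume
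\[
x=\lambda\pi r^2\ge1 .
\]
There are $L$ files of equal size, with popularities $p_1\ge\dots\ge p_L>0$ that sum to one. Requests form a Poisson process in space and time, independent of $\Phi$, in which file $i$ is requested from a region $A$ at rate $p_i|A|$. The Zipf distribution with exponent $s$ has $p_i$ proportional to $i^{-s}$. Let $Q(y)=\sum_{i>y}p_i$ for integers $y\ge0$, extended by linear interpolation, and let $\bar Q=1-Q$. The function $Q$ is convex and non-increasing.

The letters $K$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $f\asymp g$ if $cg\le f\le Kg$.

\subsection{The policy}

Each cache keeps a list of at most $C$ files. If a requested file is held within distance $r$ of the client, the closest holder serves it and moves its copy to the head of the list. We call this a \emph{refresh}. Otherwise a miss occurs and the file is \emph{inserted} at the head of the closest cache, which drops its last file if it is full. If no cache is in range, nothing is stored. The choice of the closest holder and this last convention fix two details that~\cite{ABG} leaves unspecified.

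A copy is \emph{touched} when it is inserted or refreshed, and its \emph{age} is the time since its last touch. It is \emph{pushed} down one position by each insertion in its cache and by each refresh of a file behind it. It is evicted at the $C$-th push after its last touch.

Given $\Phi$, the lists form a finite Markov chain in continuous time. We start it with empty caches and work with the stationary process given by its limiting law. The miss probability $\Pe$ is averaged over this law, over $\Phi$, and over the file and location of the request. We put $\Ph=1-\Pe=\sum_ip_ih_i$, where $h_i$ is the hit probability of file $i$. By stationarity, each file is inserted in and evicted from each cache at equal rates.

\subsection{Two benchmarks}

Let $\Pe^*$ be the infimum of the miss probability over all strategies with capacity $C$ per cache. The contents of the caches may be coded and may depend on $\Phi$, the popularities and all past requests. A client with $\nu$ caches in range can recover at most $C\nu$ files, so $\Pe^*\ge\E\,Q(C\nu)$, where $\nu$ is Poisson with mean $x$; compare~\cite[Eq.~(2)]{GA}. Jensen's inequality, with and without conditioning on $\nu\ge1$, gives
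\begin{equation}\label{eq:opt}
\Pe^*\ge e^{-x}+(1-e^{-x})Q(2Cx),\qquad \Pe^*\ge Q(Cx).
\end{equation}
Let $\Pp$ be the stationary hit probability of one LRU cache of capacity $\lceil Cx\rceil$.

\begin{lemma}\label{lem:pool}
$\Pp\asymp\sum_ip_i\min\{1,Cxp_i\}$.
\end{lemma}
\begin{proof}
Let $n=\lceil Cx\rceil\le 2Cx$ and $g=\sum_ip_i\min\{1,np_i\}$. The cache holds the files of the last $n$ requests, so $\Pp\ge(1-1/e)g$. If $\bar Q(n)\ge1/2$, the files with $p_i\ge1/(4n)$ have total popularity at least $1/4$, and $g\ge1/16$. Otherwise, the number of past requests that must be inspected to find $n$ distinct files has mean at most $2n$. By Wald's identity, file $i$ is among them with probability at most $2np_i$, and $\Pp\le2g$.
\end{proof}

\subsection{Geometry of the cells}

The \emph{cell} $V_b$ of a cache $b$ is its Voronoi cell intersected with $B(b,r)$. Put $u_b=|V_b|$ and $\alpha_b=xu_b$. File $i$ is inserted in $b$ at rate at most $p_iu_b$. For a quantity $Z_b$ attached to the caches, let
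\[
\av{Z}=\frac{1}{|\T|}\,\E\sum_{b\in\Phi}Z_b .
\]
For example, $\av{u}=1-e^{-x}$. If $Z_b$ is a function of $\Phi$ as seen from $b$, the Mecke formula~\cite{LP} gives $\av{Z}=x\,\E^{\circ}Z$. Here $\E^\circ$ and $\Pr^\circ$ refer to a cache added at the origin.

Let $\mathcal G(z,t)$ be the event that every point of $B(z,t)$ has a cache within distance $r/2$. A cache $b$ is \emph{regular} if $\mathcal G(b,2r)$ holds. On $\mathcal G(z,3r)$, all caches in $B(z,r)$ are regular.

\begin{lemma}\label{lem:geom}
For all $v,\varepsilon>0$:
\begin{enumerate}
\item[(a)] $\Pr\{\mathcal G(z,3r)\}\ge\max\{c,1-Ke^{-cx}\}$, and $\av{\one\{\text{irregular}\}}\le Kxe^{-cx}$;
\item[(b)] $\Pr^\circ\{\alpha>v\}\le6e^{-v/6}$;
\item[(c)] $\Pr^\circ\{\alpha\le\varepsilon\}\le K\varepsilon^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Cover $B(z,3r)$ by $K$ disjoint squares of side $r/3$. The event holds if each contains a cache, and the squares are independently empty with probability $e^{-x/(9\pi)}$.

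(b) Let $\lambda\pi t^2=v$. If $\alpha>v$, then $t<r$ and the cell contains a point $y$ outside $B(0,t)$. Divide $B(0,t)$ into six equal sectors. A cache in the sector facing $y$ would be closer to $y$ than the origin is, so this sector is empty.

(c) Let $d_1\le d_2\le d_3$ be the distances to the three nearest caches, and let $e$ be a unit vector. For $t\le r$, the point $te$ lies outside the cell only if there is a cache in the interior of $B(te,t)$. The interiors of $B(te,t)$ and $B(-te,t)$ are disjoint. Hence the cell has width at least $\min\{d_2/2,r\}$ in every direction. Choosing $e$ to have non-positive inner product with the two nearest caches shows that the diameter is at least $\min\{d_3/2,r\}$. A planar convex set has area at least half the product of its diameter and its least width. With $\Gamma_j=\lambda\pi d_j^2$ we obtain
\[
(8\pi\alpha)^2\ge\min\{\Gamma_2,1\}\min\{\Gamma_3,1\}.
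\]
For $t<1$, the right side is at most $t^2$ only if $\Gamma_2\le t^2$ or $\Gamma_2\Gamma_3\le t^2$. The first event has probability at most $t^4/2$. The density of $(\Gamma_2,\Gamma_3)$ at $g_2<g_3$ is at most $g_2$, so the second has probability at most $\frac12\int_0^\infty\min\{g,t^2/g\}^2\,dg=\frac23t^3$.
\end{proof}

The next lemma describes how the policy keeps copies of a file apart.

\begin{lemma}\label{lem:sep}
If a regular cache $b$ holds file $i$, then no other cache within distance $r/2$ of $b$ holds it. This copy is refreshed by every request for $i$ from $B(b,r/4)$, so its refresh rate lies between $p_i/16$ and $p_i$. Moreover,
\[
\av{\one\{\text{regular and holds } i\}}\le16h_i .
\]
\end{lemma}
\begin{proof}
Suppose there is such a second holder, and consider the later of the two insertions. Its client was within $3r/2$ of $b$, and hence within $r/2$ of its closest cache, which received the file. The earlier copy was then within distance $r$ of the client, so there was no miss. This contradiction proves the first claim, and the second follows. For the last, the discs $B(b,r/4)$ around regular holders are disjoint, have measure $1/16$, and consist of points where $i$ is available.
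\end{proof}

\section{Cache Miss Probability}
\label{sec:miss}

In stationarity we may count evictions instead of insertions. A popular file is rarely evicted at a large age, since it would have been refreshed first. Subsection~\ref{ssec:early} controls the evictions at a small age, Subsection~\ref{ssec:general} derives a general bound, and Subsection~\ref{ssec:compare} compares it with the optimum.

\subsection{Early evictions}\label{ssec:early}

Fix $0<\beta<1$. In this subsection and the next, constants may depend on $\beta$. Define
\[
W(\tau)=\sum_i\min\{1,p_i\tau\},\qquad
\Delta(n)=\max_{0\le y\le n}\Big(\frac{y}{Cx}\Big)^{\beta}Q(y).
\]
We have $W(\tau)\le y+\tau Q(y)$ for integers $y\ge 0$, and by interpolation for real $y\ge0$. Taking $y=W(\tau)/2$ gives
\begin{equation}\label{eq:W}
W(\tau)/\tau\le2Q\big(W(\tau)/2\big).
\end{equation}
Let $F_i(\tau)$ be the rate at which copies of file $i$ of age at most $\tau$ are evicted from regular caches, averaged in the sense of $\av{\cdot}$. Let $F=\sum_iF_i$.

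An eviction from a regular cache $b$ at an age above $\tau$ requires a touch followed by a time $\tau$ without requests for the file from $B(b,r/4)$. Each request touches at most one copy. Therefore the average rate $I_i$ of insertions of file $i$ in regular caches satisfies
\begin{equation}\label{eq:balance}
I_i\le F_i(\tau)+p_ie^{-p_i\tau/16}\qquad\text{for all }\tau>0 .
\end{equation}

\begin{lemma}\label{lem:early}
If $n\le Cx$ and $W(\tau)\le2n$, then $F(\tau)\le K\Delta(n)$.
\end{lemma}
\begin{proof}
Call a regular cache \emph{$t$-busy} if it is full and all its copies have age at most $t$. By Lemma~\ref{lem:sep}, the average number of copies of file $i$ of age at most $t$ in regular caches is at most $\min\{16,p_it\}$. Hence $\av{\one\{t\text{-busy}\}}\le16W(t)/C$.

Choose $\eta\in(0,1)$ with $\eta^2>\beta$, and put $m=1/(1-\eta)$. Lemma~\ref{lem:geom}(b) gives $\av{u^m}\le Kx^{1-m}$. By H\"older's inequality, the cells of busy caches cover a fraction
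\[
a(t)=\av{u\,\one\{t\text{-busy}\}}\le K\big(W(t)/Cx\big)^{\eta}
\]
of the torus. The evictions counted by $F(t)$ are exactly those caused by insertions in $t$-busy caches. In particular $F(t)\le a(t)\to0$ as $t\to0$.

Let $J_i$ be the average rate of insertions of file $i$ in $2t$-busy caches, so that $F(2t)=\sum_iJ_i$. Being busy depends only on the past, so $J_i\le p_ia(2t)$. Also $J_i\le I_i$, and~\eqref{eq:balance} gives
\[
J_i\le F_i(t)+p_i\min\{a(2t),e^{-p_it/16}\}
\le F_i(t)+a(2t)^\eta\,p_ie^{-(1-\eta)p_it/16}.
\]
We have $p_ie^{-(1-\eta)p_it/16}\le K\min\{p_i,1/t\}$ and $W(2t)\le2W(t)$. Summing over $i$ yields
\begin{equation}\label{eq:rec}
F(2t)\le F(t)+K\Big(\frac{W(t)}{Cx}\Big)^{\eta^2}\frac{W(t)}{t}.
\end{equation}

We add~\eqref{eq:rec} over $t=\tau/2,\tau/4,\dots$. For $g=0,1,\dots$, group the values of $t$ with $2^{-g}n<W(t)\le2^{1-g}n$. Each group is finite, since $W(t)\le t$. In a non-empty group let $t_*$ be the smallest value, and put $y=W(t_*)/2\le2^{-g}n$. By~\eqref{eq:W}, the sum of $W(t)/t$ over the group is at most $4W(t_*)/t_*\le8Q(y)$. Within the group,
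\[
\big(W(t)/Cx\big)^{\eta^2}\le(4y/Cx)^{\eta^2}\le4\cdot2^{-g(\eta^2-\beta)}(y/Cx)^\beta .
\]
The group thus contributes at most $K2^{-g(\eta^2-\beta)}\Delta(n)$, and these bounds are summable.
\end{proof}

\subsection{A bound for arbitrary popularity}\label{ssec:general}

\begin{theorem}\label{th:miss}
For every $\beta\in(0,1)$ there is a constant $K_\beta$ such that, for all popularity distributions, all $C\ge1$, all $x\ge1$ and all real $0<k\le n\le Cx$,
\[
\Pe\le e^{-x}+(1-e^{-x})Q(k)+\frac{6k}{n}Q(n)+K_\beta\max_{0\le y\le n}\Big(\frac{y}{Cx}\Big)^{\beta}Q(y).
\]
\end{theorem}
\begin{proof}
Let $I_{b,i}$ be the insertion rate of file $i$ in cache $b$, given $\Phi$. Every miss with a cache in range causes one insertion, so $\Pe=e^{-x}+\sum_i\av{I_{\cdot,i}}$. Let $v_i(y)$ be the length of $[i-1,i]\cap[0,y]$. Then $\sum_iv_i(y)\le y$ and $\sum_i(1-v_i(y))p_i=Q(y)$. Since $I_{b,i}\le p_iu_b$,
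\[
\Pe\le e^{-x}+(1-e^{-x})Q(k)+\sum_iv_i(k)\av{I_{\cdot,i}} .
\]

By~\eqref{eq:balance} and $pe^{-p\tau/16}\le6/\tau$, regular caches contribute at most $F(\tau)+6k/\tau$ to the last sum. If $2n<L$, choose $\tau$ with $W(\tau)=2n$, so that $1/\tau\le Q(n)/n$ by~\eqref{eq:W}. If $2n\ge L$, let $\tau\to\infty$. In both cases Lemma~\ref{lem:early} bounds the contribution by $K\Delta(n)+6kQ(n)/n$.

It remains to treat an irregular cache $b$. Put $y=\min\{k,C/2\}$ and give a request for file $j$ the weight $1-v_j(y)$. The weight of the requests from $B(b,r)$ accumulates at rate $Q(y)$. Between the insertion of a copy and its eviction, $C$ distinct files are requested from this disc, and they have total weight at least $C-y\ge C/2$. Hence $I_{b,i}\le2Q(y)/C$ for every $i$. If $y=k$, this gives $\sum_iv_i(k)I_{b,i}\le2yQ(y)/C$. If $y=C/2$, then
\[
\sum_iI_{b,i}\le\sum_iv_i(y)I_{b,i}+Q(y)\le4yQ(y)/C .
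\]
In both cases $b$ contributes at most $4x\Delta(n)$. By Lemma~\ref{lem:geom}(a), irregular caches contribute at most $Kx^2e^{-cx}\Delta(n)\le K\Delta(n)$ in total.
\end{proof}

\subsection{Comparison with the optimal strategy}\label{ssec:compare}

\begin{corollary}\label{cor:opt}
Let $C\ge1$ and $x\ge1$.
\begin{enumerate}
\item[(a)] For Zipf popularity with $0\le s\le s_1<2$ and $L\ge2Cx$,
\[
\Pe\le e^{-x}+KQ(Cx)\le(K+1)\Pe^*,
\]
where $K$ depends only on $s_1$.
\item[(b)] For Zipf popularity with $s=1$ and $\Lambda=\log(L/Cx)\ge2$,
\[
\Pe\le\big(1+K\Lambda^{-1}\log\Lambda\big)\Pe^*.
\]
\item[(c)] For any popularity distribution and any integer $m\ge8$, distributed LRU with capacity $mC$ has miss probability at most $\Pe^*+Km^{-1/3}$, where $\Pe^*$ refers to capacity $C$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) We may assume $s_1>1$. Take $\beta=s_1-1$ and $k=n=Cx$. Let $j=\lceil2Cx\rceil\le\min\{L,3Cx\}$. Then $Q(Cx)\ge Cxp_j$, and $p_{\lceil t\rceil}\le p_j(j/t)^{s_1}$ for $0<t\le j$. Integrating, for $0<y\le Cx$ we get
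\[
Q(y)\le Q(Cx)+p_jj^{s_1}y^{-\beta}/\beta .
\]
Thus $\Delta(Cx)\le(1+9/\beta)Q(Cx)$. Now apply Theorem~\ref{th:miss} and~\eqref{eq:opt}.

(b) Let $Z=\sum_{i\le L}1/i$. Then $ZQ(y)\le\log(L/y)$ for $0<y\le L$, and $ZQ(2Cx)\ge\Lambda-\log3$. Take $\beta=1/2$, $n=Cx/\Lambda^2$ and $k=Cx/\Lambda^3$. We have $ZQ(k)\le\Lambda+3\log\Lambda$, and the last two terms in Theorem~\ref{th:miss} are at most $K/Z$. By~\eqref{eq:opt}, $\Pe-\Pe^*\le K(\log\Lambda)/Z$ and $\Pe^*\ge c\Lambda/Z$.

(c) Apply Theorem~\ref{th:miss} with capacity $mC$, $\beta=1/2$, $k=2Cx$ and $n=m^{1/3}Cx$, and use~\eqref{eq:opt}.
\end{proof}

For fixed $1<s<2$ and $L\ge2Cx$, part (a) and~\eqref{eq:opt} give $\Pe\asymp e^{-x}+(Cx)^{1-s}$. In the same range, the formula for caches that evolve independently~\cite[Eq.~(14)]{GA} gives at least the order $C^{1-s}x^{(1-s)/s}$. The interaction between the caches therefore improves the exponent of $x$, and improves it to the optimal value.

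\section{Cache Hit Probability}
\label{sec:hit}

In Subsection~\ref{ssec:hitgen} we compare distributed LRU with the pooled cache for arbitrary popularity. In Subsection~\ref{ssec:small} we study caches with small cells, and in Subsection~\ref{ssec:order} we deduce the order of the hit probability for Zipf exponents below one.

\subsection{Arbitrary popularity}\label{ssec:hitgen}

\begin{theorem}\label{th:hit}
There is an absolute constant $c>0$ such that $\Ph\ge c\,\Pp$ for all popularity distributions, all $C\ge1$ and all $x\ge1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:geom}(a), $\av{u\,\one\{\text{regular}\}}\ge\Pr\{\mathcal G(0,3r)\}\ge c_1>0$. By Lemma~\ref{lem:geom}(b), there is a constant $A$ with $\av{u\,\one\{\alpha>A\}}\le c_1/4$. Let $\ell_b$ be the total popularity of the files in $b$. Lemma~\ref{lem:sep} gives
\[
\av{u\,\one\{\text{regular},\ \alpha\le A,\ \ell>1/x\}}\le A\av{\ell\,\one\{\text{regular}\}}\le16A\Ph .
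\]
If $16A\Ph>c_1/4$ we are done, so assume the contrary. Call a cache \emph{light} if it is regular, $\alpha_b\le A$ and $\ell_b\le1/x$. Then $\av{u\,\one\{\text{light}\}}\ge c_1/2$. File $i$ is available on an average fraction $h_i$ of the torus, so it is inserted in light caches at average rate at least $p_i(c_1/2-h_i)$.

Until its first refresh, such a copy is pushed at rate at most $(A+1)/x$. Its refresh rate is at least $p_i/16$. It is therefore refreshed before eviction with probability at least
\[
1-\Big(1+\frac{xp_i}{16(A+1)}\Big)^{-C}\ge c_2m_i,\qquad m_i=\min\{1,Cxp_i\},
\]
where $0<c_2\le1$ is a constant. A refresh is a hit, so $h_i\ge c_2m_i(c_1/2-h_i)$. Hence $h_i\ge c_1c_2m_i/4$, and Lemma~\ref{lem:pool} completes the proof.
\end{proof}

\subsection{Caches with small cells}\label{ssec:small}

In the rest of this section the popularity is Zipf with $0<s<1$, and constants may depend on $C$ and $s$. We put $\delta=x/L$. Note that $p_i\asymp L^{s-1}i^{-s}$ and $\bar Q(y)\le K(y/L)^{1-s}$.

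Fix $\kappa>0$ such that $\bar Q(C\kappa L)\le1/2$ for all $L$. A cache $b$ is \emph{uncrowded} if $B(b,2r)$ contains at most $\kappa L$ caches. In every state, a request from the cell of such a cache is a miss with probability at least $1/2$. Its insertion rate thus always lies between $u_b/2$ and $u_b$, and in stationarity it is full. Define
\[
w(\varepsilon)=\begin{cases}1,&C\le3,\\ \log(1/\varepsilon),&C=4,\\ \varepsilon^{4-C},&C\ge5.\end{cases}
\]

\begin{lemma}\label{lem:upper}
Let $m>0$ be fixed and $\delta^m\le\varepsilon\le1/2$. With $K$ depending also on $m$,
\[
\Ph\le K\Big(\Pp+(\varepsilon^3\delta)^{1-s}+\sum_ip_i\min\{1,(xp_i)^Cw(\varepsilon)\}\Big).
\]
\end{lemma}
\begin{proof}
Call a cache exceptional if it is crowded or has $\alpha\le\varepsilon$. Markov's inequality for a high moment of the Poisson distribution gives $\Pr^\circ\{\text{crowded}\}\le K\delta^{3m}$. By Lemma~\ref{lem:geom}(c), a client has on average at most $Kx\varepsilon^3$ exceptional caches in range. Since $\bar Q$ is concave, they contribute at most $\bar Q(KCx\varepsilon^3)\le K(\varepsilon^3\delta)^{1-s}$ to $\Ph$.

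Consider an uncrowded cache $b$ and a file $i$, and put $z=2p_i/u_b$. Assign to a state the value
\[
f=\frac{(1+z)^C-(1+z)^{j-1}}{p_i}
\]
if $i$ is at position $j$ in $b$, and $f=0$ if it is absent. Absence corresponds to $j=C+1$. While $i$ is present, pushes have rate at least $u_b/2$ and refreshes have rate at most $p_i$. The drift of $f$ is then at most $-(1+z)^{j-1}+\big((1+z)^{j-1}-1\big)=-1$. While $i$ is absent, the drift is at most $u_b((1+z)^C-1)$. The stationary mean of the drift is zero, so
\[
\Pr\{b\text{ holds }i\mid\Phi\}\le u_b\big((1+z)^C-1\big)\le Ku_b(z+z^C).
\]
The mean number of non-exceptional holders of $i$ in range is therefore at most
\[
K\big(xp_i+(xp_i)^C\,\E^\circ[\alpha^{1-C};\alpha>\varepsilon]\big).
\]
Summing Lemma~\ref{lem:geom}(c) over dyadic ranges of $\alpha$ bounds the expectation by $Kw(\varepsilon)$. We truncate at one, sum with weights $p_i$, and use Lemma~\ref{lem:pool}.
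\end{proof}

For a matching lower bound we must show that a popular file is not driven out of a small cell by the refreshes of moderately popular files. We do so by charging these refreshes to the evictions of the competing files. The next lemma is conditional on $\Phi$.

\begin{lemma}\label{lem:small}
Let $sC>1$. There are an integer $M\ge1$ and a constant $c>0$ with the following property. Let $1\le k\le L/M$ be an integer, and let $b$ be regular and uncrowded with $u_b\le p_{Mk}$. Suppose that a request from a uniform point of $V_b$ is a hit with probability at most $\bar Q(k)/4$. Then the probability $\pi_b$ that $b$ holds one of the files $1,\dots,Mk$ satisfies
\[
\pi_b\ge c\min\big\{1,\ \bar Q(k)(p_k/u_b)^{C-1}\big\}.
\]
\end{lemma}
\begin{proof}
Write $u=u_b$. In this proof $K$ does not depend on $M$. Call the files $1,\dots,Mk$ \emph{popular}. We may assume $\pi_b\le1/4$.

An \emph{episode} starts when a file $i\le k$ is inserted in $b$ while $b$ holds no popular file. It ends when another popular file is inserted or when $i$ is evicted. Episodes start at rate at most $u\bar Q(k)$, and at rate at least
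\[
u\big((1-\pi_b)\bar Q(k)-\bar Q(k)/4\big)\ge u\bar Q(k)/2 .
\]
They end at the same rate as they start. Insertions of popular files end them at rate at most $u\bar Q(Mk)\pi_b\le uM\bar Q(k)\pi_b$.

To bound the other endings, let $\mathcal A$ be the event that $b$ holds exactly one popular file $i$, and that $i\le k$. This event holds throughout an episode. On $\mathcal A$, let $J$ be the set of the other $C-1$ files in $b$, and put $\Pi=\prod_{j\in J}(u+p_j)$.

Consider a touch of $i$ after which $\mathcal A$ holds. For $i$ to be evicted before its next refresh it must be pushed $C$ times. The last push is an insertion. Each earlier push is an insertion or a refresh of some $j\in J$, and each $j$ can push only once. A prescribed cause occurs before the next refresh of $i$ with conditional probability at most $16u/p_i$ or $16p_j/p_i$, respectively. Summing over the sequences of causes, the eviction probability is at most $Ku\Pi/p_i^C$.

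At the start of an episode this is at most $KM^{-sC}$, since $u$ and all $p_j$ with $j\in J$ are at most $p_{Mk}$. Later touches occur at rate at most $p_i$. Comparing the rates of starts and endings and dividing by $u$, we obtain
\begin{equation}\label{eq:episodes}
\tfrac12\bar Q(k)\le M\bar Q(k)\pi_b+KM^{-sC}\bar Q(k)+Kp_k^{1-C}\,\E[\Pi;\mathcal A].
\end{equation}

Next we bound $\E[\Pi;\mathcal A]$. Let $q_1\ge\dots\ge q_{C-1}$ be the popularities of the files in $J$, let $q_C=0$, and let $j^*$ be the most popular file in $J$. If $q_1\le u$, then $\Pi\le(2u)^{C-1}$.

Suppose that $q_1>u$ and that $j^*$ has just been refreshed. When it has been pushed to position $m$, the $C-m$ files behind it belong to $\{i\}\cup J\setminus\{j^*\}$. If $m<C$, one of them has popularity at least $q_m$. So for every $m\le C$ the push rate is at least $(u+q_m)/16$, while the refresh rate of $j^*$ is at most $q_1$. Hence $j^*$ is evicted before its next refresh with probability at least
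\[
\prod_{m=1}^C\frac{u+q_m}{18q_1}=\frac{u\Pi}{(18q_1)^C}.
\]
A file $j$ in $b$ is refreshed at rate at least $p_j/16$. Its eviction rate equals its insertion rate, which is at most $up_j$. For $p_j>u$ it follows that $\E[\Pi;\mathcal A,\,j^*=j]\le Kp_j^C$. Since $sC>1$ and $kp_k\le\bar Q(k)$,
\[
\E[\Pi;\mathcal A]\le(2u)^{C-1}\pi_b+K\sum_{j>Mk}p_j^C
\le(2u)^{C-1}\pi_b+KM^{1-sC}p_k^{C-1}\bar Q(k).
\]
Insert this in~\eqref{eq:episodes}, and choose $M$ so large that the two terms without $\pi_b$ on the right sum to at most $\bar Q(k)/4$. Then
\[
\tfrac14\bar Q(k)\le\big(M\bar Q(k)+K(u/p_k)^{C-1}\big)\pi_b ,
\]
which proves the lemma.
\end{proof}

\subsection{Order of the hit probability}\label{ssec:order}

Assume $L^{1-s}\le x\le L/2$. The lower bound is equivalent to $x\ge\delta^{-(1-s)/s}$, and it ensures that the pooled cache holds the most popular file with probability at least $c$. Lemma~\ref{lem:pool} gives
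\[
\Pp\asymp\begin{cases}\delta,&s<1/2,\\ \delta\log(1/\delta),&s=1/2,\\ \delta^{(1-s)/s},&s>1/2.\end{cases}
\]

\begin{theorem}\label{th:order}
Fix $C\ge1$ and a Zipf exponent $0<s<1$. For $L^{1-s}\le x\le L/2$ and $\delta=x/L$, with constants that depend only on $C$ and $s$,
\[
\Ph\asymp\begin{cases}
\Pp,&C\le3,\\
\Pp+\big(\delta\log^{1/4}(1/\delta)\big)^{(1-s)/s},&C=4,\\
\Pp+\delta^{\gamma},&C\ge5,
\end{cases}
\qquad \gamma=\frac{4(C-1)(1-s)}{(3s+1)C-4}.
\]
In particular, $\Ph/\Pp\to\infty$ as $\delta\to0$ in this range if and only if $C\ge4$ and $s>3C/(7C-4)$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:hit} gives $\Ph\ge c\Pp$. We may assume that $\delta$ is small, since otherwise both sides are of order one. Then $x$ is large.

If $C\le3$, apply Lemma~\ref{lem:upper} with $\varepsilon=\delta^{1/(1-s)}$ and use $\Pp\ge c\delta$. If $C\ge4$ and $s<1/3$, apply it with $\varepsilon=\sqrt\delta$. Using $\min\{1,z^C\}\le z^2$ and $w(\varepsilon)^{1/C}\le1/\varepsilon$, the sum in the lemma is at most $\varepsilon^{-2}x^2\sum_ip_i^3\le K\delta$. Thus $\Ph\le K\Pp$. The additional terms in the theorem are also at most $K\delta$ for these $s$.

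Now let $C\ge4$ and $s\ge1/3$, so that $sC>1$. Put
\[
\varepsilon^3=\begin{cases}\delta^{(1-s)/s}\big(\log(1/\delta)\big)^{1/(4s)-1},&C=4,\\ \delta^{3C(1-s)/((3s+1)C-4)},&C\ge5,\end{cases}
\qquad k=\big\lceil x\varepsilon^{C-1}w(\varepsilon)\big\rceil .
\]
The number being rounded is at least $c$, because $x\ge\delta^{-(1-s)/s}$. Substituting in $xp_k\asymp\delta^{1-s}(k/x)^{-s}$ gives
\begin{equation}\label{eq:scales}
k/x\asymp\varepsilon^{C-1}w(\varepsilon),\qquad (xp_k)^Cw(\varepsilon)\asymp1 .
\end{equation}
Moreover, $kp_k\asymp(k/L)^{1-s}$ has the order of the additional term in the theorem.

\emph{Upper bound.} By~\eqref{eq:scales}, $\varepsilon^3\delta\le Kk/L$, and the sum in Lemma~\ref{lem:upper} is at most $K\sum_ip_i\min\{1,(k/i)^{sC}\}\le K(k/L)^{1-s}$.

\emph{Lower bound.} We must show that $\Ph\ge ckp_k$. Let $\varepsilon_1=\sqrt\varepsilon$ if $C=4$ and $\varepsilon_1=\varepsilon$ if $C\ge5$. Define the non-increasing function
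\[
Y(\alpha)=\min\{1,(\varepsilon/\alpha)^{C-1}\}\,\one\{\alpha\le\varepsilon_1\}.
\]
For small $\delta$ we have $Mk\le L$ and $\varepsilon_1\le xp_{Mk}$. By~\eqref{eq:scales} and $\bar Q(k)\ge kp_k$, the conclusion of Lemma~\ref{lem:small} implies $\pi_b\ge cY(\alpha_b)$.

The disc $B(0,r/4)$ contains at least $cx$ disjoint squares of Euclidean area $1/\lambda$. For such a square $S$, let $\alpha(S)$ be $\lambda$ times the smallest area of a planar Voronoi cell of $\Phi\cap S$, or infinity if there is no bounded cell. These variables are independent. If $\alpha(S)$ is finite, some cache $b\in S$ has $\alpha_b\le\alpha(S)$.

We claim that $\Pr\{\alpha(S)\le v\}\ge cv^3$ for $v\le1$. Scale $S$ to the unit square, and let $t$ be a small constant times $\sqrt v$. Require that $S$ contains exactly four caches. One lies in the central square of side $1/2$. The others lie within $t/10$ of the three vertices of an equilateral triangle of circumradius $t$ and fixed orientation centered at the first. This has probability at least $ct^6$ and produces a cell of area at most $Kt^2\le v$, which proves the claim.

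For $C\ge5$ the claim gives $\E Y(\alpha(S))\ge c\varepsilon^3$. For $C=4$ it gives
\[
\E Y(\alpha(S))\ge\int_{\varepsilon^{3/2}}^1\Pr\{\alpha(S)\le\varepsilon t^{-1/3}\}\,dt\ge c\varepsilon^3\log(1/\varepsilon).
\]
In both cases $\sum_SY(\alpha(S))$ has mean at least $ck\ge c$, and its variance is at most its mean. By the Paley--Zygmund inequality, it is at least $ck$ with probability at least $c$. As $\delta\to0$, with probability tending to one $\mathcal G(0,3r)$ holds and $B(0,3r)$ contains at most $\kappa L$ caches. So with probability at least $c$, all caches in $B(0,r/4)$ are regular and uncrowded, and the sum of $Y(\alpha_b)$ over them is at least $ck$.

Fix such a $\Phi$, and let $R$ be the stationary mean of the total popularity of the files held in $B(0,2r)$. The cell of a cache in $B(0,r/4)$ lies in $B(0,3r/4)$. If one of these cells has hit probability above $\bar Q(k)/4$, then $R\ge kp_k/4$. Otherwise Lemma~\ref{lem:small} applies to each of these caches with $Y(\alpha_b)>0$. By Lemma~\ref{lem:sep} they hold disjoint sets of files, so $R\ge p_{Mk}\sum_b\pi_b\ge ckp_k$.

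A file held in $B(0,2r)$ is available on a disc of radius $r$ inside $B(0,3r)$. By translation invariance, $9\Ph\ge\E R\ge ckp_k$.

The last statement follows by comparing exponents. For $C\ge5$ we always have $\gamma<(1-s)/s$, and $\gamma<1$ holds exactly when $s>3C/(7C-4)$. For $C=4$ this threshold equals $1/2$.
\end{proof}

For example, with $C=10$ and $s=0.6$ the hit probability has order $\delta^{3/5}$, against $\delta^{2/3}$ for the pooled cache. The critical capacity $C=4$ comes from the exponent $3$ in Lemma~\ref{lem:geom}(c), which makes $\E^\circ\alpha^{1-C}$ finite for $C\le3$. An approximation that replaces the cell area by its mean cannot detect this effect.

\section{Choice of the Inserting Cache}
\label{sec:choice}

We show in Subsection~\ref{ssec:trap} that distributed LRU is not within a constant factor of the optimum for every catalog. In Subsection~\ref{ssec:random} we change the insertion rule and obtain a guarantee without assumptions on the popularities.

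\subsection{Closest cache}\label{ssec:trap}

\begin{theorem}\label{th:trap}
Fix $C<L$ and a popularity distribution on $L$ files. There is $c>0$, depending on these, such that $\Pe\ge cx^{-4L}$ for all sufficiently large $x$. On the other hand, $\Pe^*\le e^{-Cx/L}$.
\end{theorem}
\begin{proof}
The bound on $\Pe^*$ is attained by storing an independent, uniformly random set of $C$ files in each cache.

Let $\rho=\lambda^{-1/2}=r\sqrt{\pi/x}$. For each of the four axis directions $e$ and each file $i$, put $z_{e,i}=(r+3\rho)e+10i\rho\,e^\perp$. Consider the following conditions on $\Phi$.
\begin{itemize}
\item The disc $B(0,20\rho)$ contains exactly one cache $b$, and $b\in B(0,\rho)$.
\item Each $B(z_{e,i},4\rho)$ contains exactly one cache $b_{e,i}$, and $b_{e,i}\in B(z_{e,i},\rho)$.
\item Every point of $B(0,3r)$ has a cache within distance $r/10$.
\end{itemize}
For large $x$ the first two conditions have a fixed positive probability, and the third has probability tending to one. Assume all three. Then $B(0,9\rho)\subset V_b$ and $B(z_{e,i},\rho)\subset V_{b_{e,i}}$, and $r<\|b_{e,i}\|\le r+5\rho$.

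For each $i$, the four discs $B(b_{e,i},r)$ cover the annulus $9\rho\le\|y\|\le1.3r$. Indeed, for large $x$ and such a $y$, some $e$ has $y\cdot b_{e,i}\ge0.7r\|y\|$. Then
\[
\|y-b_{e,i}\|^2\le(r+5\rho)^2-\|y\|(1.4r-\|y\|)\le(r+5\rho)^2-12\rho r\le r^2 .
\]

With probability at least $cx^{-4L}$, the first $4L$ requests from $B(0,4r)$ consist of one request for file $i$ from each disc $B(z_{e,i},\rho)$. Requests from outside $B(0,4r)$ affect only caches outside $B(0,3r)$. Hence these $4L$ requests are all misses, and they place file $i$ in $b_{e,i}$.

From then on all files are available throughout the annulus. The cells of the caches $b_{e,i}$ lie in the annulus, so these caches never receive another insertion, and the situation persists forever. Every later insertion goes to $b$ or to a cache at distance at least $1.2r$ from the origin. A client at the origin therefore sees only the files in $b$, and has a miss with probability at least $Q(C)>0$.
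\end{proof}

\subsection{Random nearby cache}\label{ssec:random}

The trap persists because all misses from a small uncovered region go to the same cache. In \emph{randomized distributed LRU}, a missed file is inserted in a cache chosen uniformly among those within distance $r/2$ of the client. If there is none, nothing is stored. Hits and evictions are handled as before.

We now allow an arbitrary finite sequence $\sigma$ of $|\sigma|$ requests, each consisting of a file and a location. The benchmark knows $\Phi$ and $\sigma$ and stores whole files in initially empty caches of capacity $C_0\ge1$. It pays one unit for each file written to a cache and one unit for each request that is not served from a cache in range. Let $\mathrm{OPT}(\sigma)$ be its least cost.

\begin{theorem}\label{th:comp}
There are absolute constants $m,K,c>0$ such that the following holds for $x\ge1$ and $C\ge mC_0$. For every sequence $\sigma$ fixed independently of $\Phi$, the expected number of misses of randomized distributed LRU with capacity $C$, started empty, is at most
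\[
K\,\E\,\mathrm{OPT}(\sigma)+Ke^{-cx}|\sigma| .
\]
\end{theorem}
\begin{proof}
A new copy is placed within $r/2$ of a client who has no copy within $r$. Thus any two copies of a file are more than $r/2$ apart. Divide $\T$ into equal square tiles of side between $r/4$ and $r/3$. At any time, the copies in one tile belong to distinct files.

A tile $S$ with center $z_S$ is \emph{normal} if $B(z_S,3r)$ contains at most $18x$ caches. A location $y$ is normal if $B(y,r/2)$ contains at least $x/8$ caches and meets only normal tiles. This disc meets at most $36$ tiles, so by the Poisson tail bounds $y$ fails to be normal with probability at most $Ke^{-cx}$. Requests from such locations account for the second term. Now fix $\Phi$.

Only requests from $D_S=B(z_S,5r/4)$ can touch a copy in $S$. Let $n=\lceil36xC_0\rceil$. For each normal tile, divide time greedily into phases in which at most $n$ distinct files are requested from $D_S$. A copy in $S$ is \emph{fresh} if it has been touched in the current phase of $S$. An insertion is \emph{wasted} if the chosen cache is full of fresh copies.

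An insertion that is not wasted increases the number of fresh copies in $S$, and this number never decreases during a phase. So a phase contains at most as many unwasted insertions in $S$ as distinct files requested from $D_S$.

Charge to $S$ the benchmark's writes in $B(z_S,3r)$ and its unserved requests from $D_S$. In the first phase, the charge is at least the number of distinct files requested. In every completed phase it is at least $n-18xC_0\ge n/2$, and twice this amount covers the unwasted insertions of the next phase. Hence the number of unwasted insertions in $S$ is at most three times its charge. Each unit of cost is charged to at most $K$ tiles, so there are at most $K\,\mathrm{OPT}(\sigma)$ unwasted insertions in normal tiles.

Finally, a normal tile contains at most $n/C$ caches that are full of fresh copies. Given the past, a miss at a normal location therefore causes a wasted insertion with probability at most $36(n/C)/(x/8)$. This is at most $1/2$ if $m$ is large enough. The expected number of misses at normal locations is then at most twice the expected number of unwasted insertions in normal tiles.
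\end{proof}

\section{Discussion}
\label{sec:disc}

Our results give a rigorous form to the pooling effect observed in~\cite{ABG} and show where it stops. For Zipf exponents below $2$ and catalogs of at least twice the pooled capacity, knowledge of locations and popularities, coordination and coding together improve the miss probability of distributed LRU by at most a constant factor. The pooled LRU cache is not an upper bound on the hit probability, and for small catalogs the closest-cache rule can be far from optimal.

Several questions remain open. We do not know whether Corollary~\ref{cor:opt}(a) holds for $s\ge2$. Theorem~\ref{th:trap} suggests that an answer requires control of how often the uncovered regions of different files coincide. Our constants are too large to predict the gaps seen in simulations. The gain in Theorem~\ref{th:order} is proved only for fixed $C$ and very dense networks, and its size at moderate densities is unknown. It would also be useful to extend the recursion~\eqref{eq:rec} to popularities that change over time, which we can handle only for the randomized policy.

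\end{document}
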